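# Reuse Caps and Aggregate Risk in Liquid Restaking

Claude

*Autonomous unpublished manuscript*

## Abstract

A restaking protocol can limit how many slashable commitments one unit of collateral supports. We ask whether tightening this limit can increase risk once allocators respond to it, and by how much. We use the mean–variance game of Zhang, Cho, and Marmolejo-Cossío, assume that slash events are nonnegatively correlated, and measure risk by the variance of aggregate gross claims.

With identical allocators, a tighter cap can raise variance, but never by a factor above $4/3$. The constant is sharp for unique stake against full reuse. It remains sharp when the protocol may choose risk weights with complete knowledge of the slash distribution, provided the weights do not depend on rewards. For identical allocators and nonsingular covariance, we also characterize exactly when no increase is possible.

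With $n$ heterogeneous allocators, none holding a majority of any position under full reuse, the worst-case factor relative to full reuse is $n/4+O(\sqrt n)$. An increase of this size can occur while every allocator's own variance is approximately halved. The worst case falls to $\Theta(\log n)$ if larger pools are no more risk sensitive than smaller ones. If majority holdings are allowed, it is unbounded already for two allocators.

## 1 Introduction

Restaking lets capital that secures a blockchain also serve as collateral for other services. A pool of such capital, called an *allocator*, commits it to *positions*. Each position pays a reward and may confiscate, or *slash*, part of the commitment. Under *full reuse*, the whole pool may back every position. Under *unique stake*, commitments must sum to at most the pool's capital. A *reuse cap* interpolates between these rules.

Zhang, Cho, and Marmolejo-Cossío (2026), henceforth ZCM, model this choice as a game and prove that it has a unique equilibrium. In their experiments, aggregate risk grows substantially as the cap is relaxed, which suggests using the cap to control risk. A cap, however, restricts only the total amount committed. Allocators still decide which commitments to give up and what to replace them with.

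An example shows what can happen. Two independent pieces of infrastructure fail with small probabilities $p$ and $2p$. Position 1 depends on the first, position 2 on the second, and position 3 on both. The first two positions slash a small fraction of a commitment, while the third slashes all of it. For suitable rewards, a pool under full reuse holds positions 1 and 2 and stands to lose 6 and 3 units on the two failures. Unique stake forces it to shed about a third of its exposure. It drops position 2, and this makes position 3 worth holding. It now stands to lose about 8 and 2 units. Its variance has risen from about $54p$ to about $72p$.

We ask how large such an increase can be, and what rules it out.

**Approach and results.** Let $\Gamma$ be equilibrium aggregate variance under a tighter cap divided by that under a looser one. Throughout, slash events have nonnegative covariances. The upper bounds rest on one observation: if an allocator adds exposure to a position although capacity has become scarcer and its marginal reward has fallen, then its marginal risk there must also have fallen. Table 1 gives the resulting bounds, with $\Lambda_n=\sum_{r=1}^n(2r-1)^{-1}=\frac12\ln n+O(1)$.

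**Table 1.** Bounds on the supremum of $\Gamma$. The first row compares any two cap levels, and the other rows compare a cap with full reuse. Shares are measured under full reuse and count nonstrategic stake in the total. Every lower bound compares unique stake with full reuse.

| Allocators | Lower bound | Upper bound |
|---|---|---|
| Identical | $4/3$ | $4/3$ |
| Shares at most $1/2$; larger pools no more risk sensitive | $(\Lambda_n+1)/4$ | $(3/2+\sqrt{\Lambda_n/3})^2$ |
| Shares at most $1/2$ | $(n+1)/4$ | $(\sqrt n+3)^2/4$ |
| Shares at most $1-\delta$, where $\delta\le1/8$ | $\delta^{-2/3}/30$ for $n=2$ | $36n\,\delta^{-2/3}$ |

**Contributions.** There are four. First, we find the sharp constant for identical allocators. Second, we show that no risk weights chosen from the slash distribution alone improve it. Third, for identical allocators and nonsingular covariance, we give a necessary and sufficient condition for variance to be monotone in the cap whatever the rewards. Fourth, we determine how the worst case grows with heterogeneity and with market share.

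Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 treat identical allocators, Section 6 treats heterogeneous ones, and Section 7 discusses interpretation and scope.

## 2 Context and Related Work

The question draws on restaking design, on the theory of capital requirements, and on worst-case comparisons of equilibria.

### 2.1 Collateral reuse

Our model is that of ZCM. They bound variance at a given gross exposure under equal correlations, solve a fully symmetric benchmark, and trace equilibrium risk across caps numerically. They do not compare equilibrium risk across caps for general covariance. Durvasula and Roughgarden (2025) and Bar-Zur and Eyal (2025) study robustness to attacks, and the latter show that managed reuse can improve it. Their mechanism works through the cost of an attack, whereas ours works through portfolio choice under accidental slashing.

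### 2.2 Capital requirements and risk shifting

The idea that a leverage limit can encourage risk taking is old. Koehn and Santomero (1980) show that a capital requirement can push a bank toward riskier assets, and Frazzini and Pedersen (2014) study a similar tilt among constrained investors. Varsanyi (2009) argues that risk-weighted requirements can also produce riskier portfolios. Kim and Santomero (1988) and Glasserman and Kang (2014) design corrective weights that use information about returns. Closest to Section 6 is Zhou (2010), who shows that a capital requirement can lower individual risk and raise systemic risk by making banks more alike.

We do not claim these qualitative effects as new. Our contribution is to bound them over all rewards and all nonnegative covariance structures, with matching examples. We know of no earlier bounds of this kind. The single-allocator effect studied here is also absent from the linear long-only model without position limits. There, the maximum of $(\pi-\lambda w)^{\mathsf T}x-\frac\eta2x^{\mathsf T}Vx$ over $x\ge0$ equals $\frac\eta2x^{\mathsf T}Vx$ at the optimum, so variance weakly falls as the price $\lambda$ of capacity rises.

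### 2.3 Worst-case comparative statics

Harks and von Falkenhausen (2013) bound the harm that a favorable price shock can cause in multimarket Cournot competition, and we adopt their worst-case viewpoint. The constant $4/3$ also bounds Braess's paradox with affine latencies (Roughgarden and Tardos, 2002), through a comparison with a social optimum that plays no role here. Al-Ghattas (2026) shows that tightening a constraint can increase the statistical risk of least squares, a different quantity.

The condition in Section 5 is a weakening of the $n$-step property of Pang and Chandrasekaran (1985). Its proof uses a determinant expansion familiar from least squares (Ben-Tal and Teboulle, 1990). Section 6 uses the common-shock construction of Marshall and Olkin (1967), and the observation of Dixit (1987) that a contest favorite responds to more rival effort by raising its own.

## 3 Model

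### 3.1 Exposure, claims, and payoffs

There are $n$ allocators and $m$ positions. Allocator $i$ has capital $W_i>0$ and risk sensitivity $\eta_i\ge0$, and chooses exposures $x_i\in[0,W_i]^m$. Given positive *risk weights* $w\in\mathbb R^m$, a cap $\kappa_i>0$ adds the constraint
$$w^{\mathsf T}x_i\le\kappa_iW_i .$$
Unique stake is the case $w=\mathbf 1$ and $\kappa_i=1$. Full reuse imposes only the coordinate bounds, which is the same as taking $\kappa_i\ge\sum_jw_j$.

Position $j$ has reward pool $R_j>0$, background stake $b_j>0$, and slash fraction $\alpha_j\in(0,1]$. Its slash indicator $F_j$ has mean $p_j\in(0,1)$. Put $d_j=\alpha_jp_j$, $C=\operatorname{Cov}(F)$, and $V_{jk}=\alpha_j\alpha_kC_{jk}$. With $X=\sum_ix_i$, payoffs are
$$U_i(x)=\sum_jR_j\frac{x_{ij}}{b_j+X_j}-d^{\mathsf T}x_i-\frac{\eta_i}2x_i^{\mathsf T}Vx_i .$$

Write $\langle u,v\rangle=u^{\mathsf T}Vv$ and $\|u\|=\langle u,u\rangle^{1/2}$. The aggregate gross claim $\sum_j\alpha_jX_jF_j$ has variance $\|X\|^2$.

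**Standing assumption.** All entries of $C$ are nonnegative. Consequently $\langle u,v\rangle\ge0$ for $u,v\ge0$, and $0\le u\le v$ implies $\|u\|\le\|v\|$.

ZCM generate slash events from a *Gaussian threshold model*. Position $j$ has a loading vector $\beta_j$ of Euclidean length at most one, and is slashed when
$$\beta_j\cdot Z+\sqrt{1-\beta_j\cdot\beta_j}\,\varepsilon_j\le\Phi^{-1}(p_j),$$
where the coordinates of $Z$ and the $\varepsilon_j$ are independent standard normals. Nonnegative loadings give nonnegative covariances. If all $p_j=p$, then $C_{jk}=\Psi(\beta_j\cdot\beta_k)$ for $j\ne k$. Here $\Psi$ is strictly increasing, $\Psi(0)=0$, $\Psi(1)=p(1-p)$, and $\Psi'(0)>0$ (Plackett, 1954).

### 3.2 Equilibrium and the risk ratio

ZCM (Theorem 6.1) prove that the negative pseudo-gradient of this game is strongly monotone on $\prod_i[0,W_i]^m$. The game therefore has a unique pure equilibrium on every product of nonempty compact convex subsets of these boxes, and in particular under every choice of caps.

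Let $T_j=b_j+X_j$ and $g_j(q,T)=R_j(T-q)/T^2$. A feasible profile $x$ is the equilibrium if and only if there are multipliers $\lambda_i\ge0$, zero for a slack or absent cap, such that
$$
g_j(x_{ij},T_j)-d_j-\eta_i(Vx_i)_j\ \begin{cases}\ge\lambda_iw_j&\text{if }x_{ij}>0,\\ \le\lambda_iw_j&\text{if }x_{ij}<W_i.\end{cases}\tag{3.1}
$$

We write $x,X,T$ for the equilibrium under the tighter rule and $y,Y,T'$ for the equilibrium under the looser one. The *risk ratio* is $\Gamma=\|X\|^2/\|Y\|^2$. A bound $\Gamma\le K$ means $\|X\|^2\le K\|Y\|^2$, including when $\|Y\|=0$.

## 4 Identical Allocators

In this section and the next, allocators share $W$, $\eta$, and the cap. Uniqueness makes each equilibrium symmetric, so we let $x$ and $y$ denote one allocator's two portfolios and put $z=y-x$. We first prove the upper bound, then give a way to construct equilibria, and finally use it to establish sharpness.

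### 4.1 The four-thirds bound

**Lemma 4.1 (Portfolio comparison).** *Let $x,y\ge0$, and suppose $(Vx)_j\le(Vy)_j$ whenever $x_j>y_j$. Then*
$$\|x\|^2\le\tfrac43\|y\|^2\qquad\text{and}\qquad\|x\|^2\le\tfrac43\langle x,y\rangle .$$

*Proof.* Let $u$ agree with $x$ where $x_j>y_j$ and vanish elsewhere. Put $v=x-u$ and $c=y-v$. All three vectors are nonnegative, and the hypothesis gives $\langle u,c-u\rangle=\langle u,y-x\rangle\ge0$. The first claim follows from the identity
$$4\|v+c\|^2-3\|u+v\|^2=\|3u-v-2c\|^2+12\langle u,c-u\rangle+4\langle v,c\rangle .$$
For the second,
$$\langle x,y\rangle=\langle u,y\rangle+\langle v,y\rangle\ge\langle u,x\rangle+\|v\|^2=\tfrac34\|u+v\|^2+\tfrac14\|u-v\|^2.\qquad\square$$

**Theorem 4.2 (Bound for identical allocators).** *For identical allocators, any weights $w$, and any caps $\kappa<\kappa'$, we have $\Gamma\le4/3$.*

*Proof.* Assume $z\ne0$. When each allocator holds $q$ at position $j$, its marginal reward is
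$$h_j(q)=R_j\frac{b_j+(n-1)q}{(b_j+nq)^2},$$
which is strictly decreasing. Let $\lambda,\lambda'$ be the multipliers at $x,y$, and put $\ell=\lambda-\lambda'$. If $z_j>0$, then $y_j>0$ and $x_j<W$, so (3.1) gives
$$\ell w_j-\eta(Vz)_j\ge h_j(x_j)-h_j(y_j)>0 .$$
If $z_j<0$, both inequalities reverse. Hence
$$z_j\bigl(\ell w_j-\eta(Vz)_j\bigr)>0\qquad\text{whenever }z_j\ne0.\tag{4.1}$$

Summing gives $\ell\,w^{\mathsf T}z>\eta\|z\|^2\ge0$. The portfolio $y$ violates the tighter cap, since otherwise it would also be the equilibrium there. Thus $w^{\mathsf T}z>0$, and so $\ell>0$. Now (4.1) shows that $(Vz)_j>0$ whenever $z_j<0$, and Lemma 4.1 applies. $\square$

### 4.2 Sharpness

Condition (4.1) has a converse, because the two reward parameters of a position can be fitted to the two first-order conditions.

**Lemma 4.3 (Realizing a pair of portfolios).** *Fix $n$, $w$, the law of $F$, and the slash fractions. Let $x,y\in[0,W]^m$ with $x\ne0$. Suppose there is $\ell>0$ such that every $j$ satisfies*
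$$x_j=y_j=0\qquad\text{or}\qquad z_j\bigl(\ell w_j-(Vz)_j\bigr)>0 .$$
*Then there are $R$, $b$, and $\eta>0$ for which $n$ identical allocators each hold $y$ under full reuse and $x$ under the cap $\kappa=w^{\mathsf T}x/W$.*

*Proof.* For $z_j\neq0$, put
$$A_j=d_j+\eta\bigl((Vx)_j+\ell w_j\bigr),\qquad B_j=d_j+\eta(Vy)_j .$$
As $\eta\downarrow0$, the ratio $A_j/B_j$ tends to one, and $A_j/B_j-1$ has the sign of $z_j$.

The ratio $h_j(x_j)/h_j(y_j)$ does not depend on $R_j$. It is continuous in $b_j$, tends to one as $b_j\to\infty$, and lies strictly on that same side of one. For all small $\eta$, we can therefore choose $b_j$ to equate the two ratios, and then $R_j$ so that $h_j(x_j)=A_j$ and $h_j(y_j)=B_j$.

Where $x_j=y_j=0$, take $R_j/b_j=d_j/2$. For small $\eta$, conditions (3.1) then hold at $x$ with multiplier $\eta\ell$ and at $y$ with multiplier zero. $\square$

**Proposition 4.4 (Three positions suffice).** *For every $n$, there are markets with three positions and $n$ identical allocators in which the risk ratio of unique stake to full reuse is arbitrarily close to $4/3$.*

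*Proof.* Let $F_1,F_2$ be independent with means $p,2p$, and let $F_3=\max\{F_1,F_2\}$. Fix $\xi\in(0,1/2)$ and set
$$\alpha=(\xi,\xi,1),\quad y=(6/\xi,\,3/\xi,\,0),\quad x=(6/\xi-1,\,0,\,2-\xi),\quad W=\mathbf 1^{\mathsf T}x .$$
Both portfolios lie in $[0,W]^3$. As $p\to0$,
$$\frac Cp\to\begin{pmatrix}1&0&1\\0&2&2\\1&2&3\end{pmatrix},\qquad\frac{Vz}{p}\to\xi\,(2\xi-2,\ 2+2\xi,\ 4).$$
The signs of $z$ are $(+,+,-)$, so Lemma 4.3 applies for small $p$ with $w=\mathbf 1$, $\ell=3\xi p$, and $\kappa=1$. Letting $p\to0$ and then $\xi\to0$ gives $\|x\|^2/p\to72$ and $\|y\|^2/p\to54$. $\square$

The standing assumption cannot be dropped from Theorem 4.2. Lemma 4.3 does not use it, and applies with $F_2=1-F_1$, $\alpha=w=\mathbf 1$, $W=1$, $y=(1,1)$, $x=(2/3,1/3)$, and large $\ell$. Unique stake then turns zero variance into positive variance.

### 4.3 The limits of risk weights

The example exploits a cap that treats mild and severe positions alike. A protocol might hope to repair this by weighting positions according to their slash fractions and covariances. In the worst case, this gains nothing.

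**Theorem 4.5 (No weights improve the constant).** *Fix $\epsilon>0$, $p\in(0,1)$, and $\alpha\in(0,1]$. There is a Gaussian threshold model with nonnegative loadings, common slash probability $p$, and common slash fraction $\alpha$ that has the following property. For every $w>0$ and every $n$, some rewards, background stakes, and $n$ identical allocators give $\Gamma\ge4/3-\epsilon$ for some cap level against full reuse. For $w=\mathbf 1$, the cap can be taken to be unique stake.*

We arrange groups of positions so that each of many groups can play the role of position 3, with others among them jointly playing position 2. We then use whichever group has the lowest weight.

*Proof.* *Step 1: the factors.* Fix $\xi\in(0,1/3)$ and integers $M,L\ge3$. The factors are the nodes of the wrapped butterfly graph on $\mathbb Z_L\times[M]^{\mathbb Z_L}$. The $M$ children of $(k,\sigma)$ are the nodes $(k+1,\sigma')$ such that $\sigma'$ agrees with $\sigma$ outside coordinate $k$. Distinct directed paths of length at most $L-1$ from a given node have distinct endpoints.

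Let $e_v$ be the standard basis vector of node $v$, and put $\gamma=\sqrt{2/(3M)}$. Define
$$f_v=\sum_{r=0}^{L-2}\gamma^r\sum_{u\text{ at depth }r\text{ from }v}e_u,\qquad c_v=\gamma\sum_{u\text{ child of }v}f_u .$$
Every $f_v$ has squared Euclidean length $s=\sum_{r=0}^{L-2}(2/3)^r$, which increases to $3$ with $L$. The vectors $f_u$ of the children of $v$ have disjoint supports that avoid $v$. Hence, for each child $u$,
$$e_v\cdot f_v=1,\quad e_v\cdot f_u=0,\quad f_v\cdot c_v=s-1,\quad f_u\cdot c_v=\gamma s,\quad c_v\cdot c_v=\tfrac23s .$$

Set
$$\hat y_v=2e_v+c_v,\qquad\hat x_v=(2-\xi)e_v+\tfrac23(1-\xi)f_v,\qquad\hat z_v=\hat y_v-\hat x_v .$$
Then $e_v\cdot\hat z_v=\xi-\frac23(1-\xi)$ and $f_u\cdot\hat z_v\le3\gamma$. Also $f_v\cdot\hat z_v=\xi+s-1-\frac23(1-\xi)s$, which tends to $3\xi$ as $L\to\infty$. For large $M$ and $L$, therefore,
$$e_v\cdot\hat z_v<0,\qquad f_u\cdot\hat z_v<\xi/2,\qquad f_v\cdot\hat z_v>2\xi.\tag{4.2}$$
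As $L\to\infty$ and $\xi\to0$, the squared lengths of $\hat x_v$ and $\hat y_v$ tend to $8$ and $6$. Fix $\xi,M,L$ so that (4.2) holds and the ratio of these squared lengths exceeds $4/3-\epsilon/2$.

*Step 2: the positions.* Let $t>0$ be small and let $N=\lceil t^{-2}\rceil$. For each vector $a$ among the $e_v$ and $f_v$, create a group of $2N$ positions with loading $\sqrt t\,a$. If $\pi_a$ spreads one unit of exposure equally over any $N$ members of group $a$, then for every position $j$ in any group $a'$,
$$(V\pi_a)_j=\alpha^2\bigl[\Psi(t\,a\cdot a')+O(1/N)\bigr]=\tau\,[\,a\cdot a'+o(1)\,],\qquad\tau=\alpha^2\Psi'(0)t.\tag{4.3}$$
The error tends to zero with $t$, uniformly in all these choices. Thus $t$ can be fixed before the weights are known.

*Step 3: responding to the weights.* Given $w$, let $\omega_v$ be the $N$th smallest weight in group $f_v$, and choose $v$ to minimize $\omega_v$. Support $\pi_{f_v}$ on $N$ positions of weight at most $\omega_v$. For each child $u$ of $v$, support $\pi_{f_u}$ on $N$ positions of weight at least $\omega_u\ge\omega_v$. Choose the support of $\pi_{e_v}$ arbitrarily. Put
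$$y=2\pi_{e_v}+\gamma\sum_{u\text{ child of }v}\pi_{f_u},\qquad x=(2-\xi)\pi_{e_v}+\tfrac23(1-\xi)\pi_{f_v},\qquad\ell=\tau\xi/\omega_v .$$

By (4.2) and (4.3), for small $t$ we have $(Vz)_j<\ell w_j$ on the supports of $\pi_{e_v}$ and the $\pi_{f_u}$, where $z_j>0$. We have $(Vz)_j>\ell w_j$ on the support of $\pi_{f_v}$, where $z_j<0$. Elsewhere $x_j=y_j=0$. Lemma 4.3 applies with $W=\mathbf 1^{\mathsf T}x>2$, and it gives $\kappa=1$ if $w=\mathbf 1$. Finally, (4.3) gives $\Gamma\ge4/3-\epsilon$ for small $t$. $\square$

## 5 Dependence Structures and Monotone Risk

Call $(V,w)$ *safe* if $\Gamma\le1$ for every population of identical allocators, all rewards and background stakes, and all caps $\kappa<\kappa'$.

**Theorem 5.1 (Characterization of safe caps).** *Let $V$ be positive definite. Then $(V,w)$ is safe if and only if*
$$V_{kS}V_{SS}^{-1}w_S\ge0\qquad\text{for every nonempty }S\subset[m]\text{ and }k\notin S.\tag{5.1}$$
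*If (5.1) fails for $w=\mathbf 1$, then unique stake has strictly higher variance than full reuse in some market with identical allocators.*

*Proof.* Suppose (5.1) holds and $z\ne0$. Recall that $\ell>0$ in (4.1). If $\eta=0$, then (4.1) gives $z\ge0$ and we are done. Otherwise, let $S$ be the support of $z$. By (4.1) there is a positive diagonal matrix $E$ with
$$(V_{SS}+E)z_S=(\ell/\eta)\,w_S .$$
For any $k\in[m]$, expanding in the diagonal entries of $E$ gives
$$
\begin{aligned}
\det(V_{SS}+E)\;V_{kS}(V_{SS}+E)^{-1}w_S
&=-\det\begin{pmatrix}V_{SS}+E&w_S\\V_{kS}&0\end{pmatrix}\\
&=\sum_{\emptyset\ne A\subseteq S}\Bigl(\prod_{j\in S\setminus A}E_{jj}\Bigr)\det(V_{AA})\;V_{kA}V_{AA}^{-1}w_A .
\end{aligned}
$$
The last factor equals $w_k$ if $k\in A$, and is nonnegative by (5.1) otherwise. Hence $Vz\ge0$, and $\|y\|^2-\|x\|^2=(x+y)^{\mathsf T}Vz\ge0$.

Conversely, suppose (5.1) fails at $(S,k)$. Let $z$ be the vector supported on $S\cup\{k\}$ that solves
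$$(Vz)_j+\epsilon z_j=w_j\quad(j\in S),\qquad z_k=\epsilon\bigl(w_k-(Vz)_k\bigr).$$
As $\epsilon\downarrow0$, it tends to $V_{SS}^{-1}w_S$, extended by zeros. The limit has $(Vz)_k<0$, so it has a negative coordinate. Write $z=z^+-z^-$ for the positive and negative parts. For small $\epsilon$,
$$(Vz)_k<0\qquad\text{and}\qquad0<z_k\le\mathbf 1^{\mathsf T}z^- .$$

Obtain $x$ from $z^-$ and $y$ from $z^+$ by adding $t>0$ to coordinate $k$, and put $W=\mathbf 1^{\mathsf T}x$. For large $t$, both portfolios lie in $[0,W]^m$. The equations defining $z$ give the hypothesis of Lemma 4.3 with $\ell=1$, and the resulting cap is $\kappa=1$ if $w=\mathbf 1$. Moreover,
$$\|y\|^2-\|x\|^2=\langle z^++z^-,z\rangle+2t(Vz)_k<0$$
for large $t$. $\square$

**Interpreting the condition.** Up to a positive multiple, $V_{SS}^{-1}w_S$ is the minimum-variance portfolio on $S$ that uses one unit of capacity, with short positions allowed. A cap is safe exactly when no position hedges any of these portfolios. With two positions the condition always holds.

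Call a Gaussian threshold model *nested* if three conditions hold: each factor loads equally and nonnegatively on one cluster of positions and on no others, any two clusters are nested or disjoint, and every position has positive idiosyncratic variance.

**Corollary 5.2 (Nested dependencies).** *A positive definite $V$ is safe for all weights if and only if $V^{-1}$ has nonpositive off-diagonal entries. This holds in every nested Gaussian threshold model with a common slash probability, for arbitrary slash fractions.*

*Proof.* Let $P$ be the inverse of the principal submatrix on $S\cup\{k\}$. Then $V_{kS}V_{SS}^{-1}=-P_{kS}/P_{kk}$. Thus (5.1) holds for all $w>0$ exactly when the inverse of every principal submatrix has nonpositive off-diagonal entries. Deleting an index $r$ replaces $P_{jk}$ by $P_{jk}-P_{jr}P_{rk}/P_{rr}$, which preserves this property. It therefore suffices to check $V^{-1}$.

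For the second claim we use a theorem of Martínez, Michon, and San Martín (1994). Suppose a symmetric nonnegative matrix satisfies $C_{jk}\ge\min\{C_{jr},C_{rk}\}$ for all $j,k,r$, and $C_{jj}>C_{jk}$ for $k\ne j$. Then it is positive definite and its inverse has nonpositive off-diagonal entries.

In a nested model, the clusters containing $r$ form a chain, so the latent correlations satisfy the first inequality. Idiosyncratic variance gives the second. Applying the strictly increasing function $\Psi$ preserves both. Scaling by the slash fractions does not change the signs in the inverse. $\square$

## 6 Heterogeneous Allocators

We now let capital, risk sensitivity, and caps differ across allocators. In this section $y$ is the full-reuse equilibrium and $x$ is the equilibrium under arbitrary caps.

The market has *no majority holder* if $y_{ij}\le T_j'/2$ for all $i,j$. This is automatic when $b_j\ge\max_iW_i$, as in the default parameter ranges of ZCM. The market is *size-ordered* if allocators can be indexed so that $W_1\ge\dots\ge W_n$ and $\eta_1\le\dots\le\eta_n$. Examples include a common $\eta$, and $\eta_i$ proportional to $1/W_i$.

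### 6.1 Aggregate risk and diversification across pools

**Theorem 6.1 (Bounds without majority holders).** *If there is no majority holder, then*
$$\|X\|\le\tfrac32\|Y\|+\tfrac12\sum_i\|y_i\|.\tag{6.1}$$
*Consequently $\Gamma\le(\sqrt n+3)^2/4$. If the market is also size-ordered, then $\Gamma\le\bigl(3/2+\sqrt{\Lambda_n/3}\bigr)^2$.*

The proof first confines each allocator's new exposure to a ball. It then shows that these additions account for all growth in aggregate exposure. The last two steps bound how different the original portfolios can be.

*Proof.* *Step 1: new exposure.* If $x_{ij}>y_{ij}$, then $x_{ij}>0$ and $y_{ij}<W_i$. Full reuse has multiplier zero, so (3.1) gives
$$\eta_i(Vx_i)_j\le g_j(x_{ij},T_j)-d_j,\qquad g_j(y_{ij},T_j')-d_j\le\eta_i(Vy_i)_j.\tag{6.2}$$
Let $u_{ij}=x_{ij}-y_{ij}$ if $x_{ij}>y_{ij}$ and $g_j(x_{ij},T_j)<g_j(y_{ij},T_j')$, and let $u_{ij}=0$ otherwise. By (6.2), $(Vx_i)_j<(Vy_i)_j$ wherever $u_{ij}>0$. Since $0\le u_i\le x_i$,
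$$\|u_i\|^2\le\langle u_i,x_i\rangle\le\langle u_i,y_i\rangle,\qquad\text{and hence}\qquad\|u_i-y_i/2\|\le\|y_i\|/2.\tag{6.3}$$

*Step 2: aggregation.* Call position $j$ *exceptional* if $X_j>Y_j+\sum_iu_{ij}$. At such a position $T_j>T_j'$, and some allocator $i$ satisfies
$$x_{ij}>y_{ij}\qquad\text{and}\qquad g_j(x_{ij},T_j)\ge g_j(y_{ij},T_j').\tag{6.4}$$
This allocator has $y_{ij}>T_j'/2$. Indeed, $g_j(q,T)$ is strictly decreasing in $q$ and is nonincreasing in $T$ for $T\ge2q$. So $y_{ij}\le T'_j/2$ would give
$$g_j(x_{ij},T_j)<g_j(y_{ij},T_j)\le g_j(y_{ij},T_j').$$
Without majority holders, then, no position is exceptional, and
$$0\le X\le Y+\sum_iu_i=\tfrac32Y+\sum_i(u_i-y_i/2).$$
Taking norms and using (6.3) proves (6.1).

*Step 3: arbitrary preferences.* Nonnegative covariances give $\sum_i\|y_i\|^2\le\|Y\|^2$. Hence $\sum_i\|y_i\|\le\sqrt n\,\|Y\|$, which proves the first bound on $\Gamma$.

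*Step 4: size-ordered markets.* Let $h<i$, and suppose $y_{ij}>y_{hj}$. Then $y_{ij}>0$ and $y_{hj}<W_i\le W_h$. By (3.1),
$$\eta_i(Vy_i)_j\le g_j(y_{ij},T_j')-d_j<g_j(y_{hj},T_j')-d_j\le\eta_h(Vy_h)_j\le\eta_i(Vy_h)_j .$$
Lemma 4.1 therefore applies to $(y_i,y_h)$ and gives $\langle y_i,y_h\rangle\ge\frac34\|y_i\|^2$.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the numbers $\|y_i\|$ in decreasing order. Summing over pairs and applying Cauchy–Schwarz,
$$\|Y\|^2\ge\frac34\sum_{r,r'}\min\{\sigma_r,\sigma_{r'}\}^2=\frac34\sum_r(2r-1)\sigma_r^2\ge\frac{3}{4\Lambda_n}\Bigl(\sum_r\sigma_r\Bigr)^2 .$$
Substitution in (6.1) finishes the proof. $\square$

### 6.2 Matching growth rates

Both growth rates are attained when unique stake moves different pools onto one common dependency.

**Theorem 6.2 (Safer pools in a riskier system).** *For every $n$ and $\epsilon>0$, there is a market with $b_j\ge\max_iW_i$ for all $j$ in which replacing full reuse by unique stake has two effects:*

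1. *Each allocator's variance is multiplied by a factor within $\epsilon$ of $1/2$.*
2. *Aggregate variance is multiplied by at least $(n+1)/4-\epsilon$.*

*The same holds with a common risk sensitivity if $(n+1)/4$ is replaced by $(\Lambda_n+1)/4$.*

*Proof.* *Step 1: failure causes.* Fix $\theta_1>\dots>\theta_n>0$ and $s_1,\dots,s_n\in(0,1]$. Introduce one common cause of intensity $1$. For each integer interval $[a,c]\subseteq[n]$, introduce a cause of intensity
$$\nu([a,c])=(1/\theta_a-1/\theta_{a-1})(\theta_c-\theta_{c+1}),$$
with the conventions $1/\theta_0=\theta_{n+1}=0$. For functions on causes, let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and norm weighted by intensity.

Let $e_0$ be the indicator of the common cause, and let $e_r$ be the indicator of the intervals containing $r$. The sums telescope, giving
$$|e_0|=1,\qquad(e_0,e_r)=0,\qquad(e_r,e_h)=\theta_h/\theta_r\quad(1\le r\le h\le n).\tag{6.5}$$

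Causes occur independently, and one of intensity $\nu$ occurs with probability $1-e^{-p\nu}$. Each position is attached to a set of causes and is slashed if any of them occurs. Positions attached to sets $A$ and $B$ have covariance
$$e^{-p\nu(A\cup B)}-e^{-p\nu(A)-p\nu(B)} .$$
This is nonnegative and equals $p\,\nu(A\cap B)+O(p^2)$.

*Step 2: the market.* Let $M$ be a large integer. Allocator $r$ has $W_r=M^{n-r}$ and $\eta_r=\theta_r/(ps_r)$. For each $h\in[n]$, tier $h$ contains:

- $M^n$ *light* positions, with cause indicator $e_h$ and slash fraction $1/(M^nW_h)$;
- one *heavy* position, with cause indicator $e_h+e_0$ and slash fraction $1/W_h$.

A position $j$ in tier $h$ has $b_j=1/p$ and $R_j=b_j(d_j+\alpha_j\theta_h)$. For small $p$, we have $b_j\ge\max_rW_r$.

Given a strategy of allocator $r$, let $l_h$ and $t_h$ be the totals of $\alpha_jx_{rj}$ over the light and heavy positions of tier $h$. Put
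$$f=\sum_h\bigl[l_he_h+t_h(e_h+e_0)\bigr].$$
As $p\to0$ with $M$ fixed, the allocator's payoff converges uniformly over profiles to
$$\sum_h\theta_h(l_h+t_h)-\frac{\theta_r}{2s_r}|f|^2.\tag{6.6}$$
Choose a sequence $p\to0$ along which both equilibria converge. Each limiting strategy maximizes (6.6) over its feasible set. Individual and aggregate variances, divided by $p$, converge to the squared norms of the corresponding functions $f$ and of their sum.

*Step 3: the limiting choices.* For $h<r$, the coordinate bounds give $l_h,t_h\le W_r/W_h\le1/M$. For $h\ge r$, (6.5) gives $\theta_h=\theta_r(e_r,e_h)=\theta_r(e_r,e_h+e_0)$. Thus (6.6) equals
$$\frac{\theta_rs_r}2-\frac{\theta_r}{2s_r}|f-s_re_r|^2+O(1/M),$$
uniformly over strategies. The implied constants here and below do not depend on $M$.

Under full reuse, $f=s_re_r$ is feasible: place $s_rW_r$ on each light position of tier $r$. Every maximizer therefore satisfies $|f-s_re_r|^2=O(1/M)$.

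Under unique stake, $\sum_hl_h\le W_r/M^n\le1/M$. Since $(e_r,e_h)\le1$ for all $h$, it follows that $(e_r-e_0,f)\le1/M$. The function $f^*=s_r(e_r+e_0)/2$ is feasible: place $s_rW_r/2$ on the heavy position of tier $r$. Expanding squares gives
$$|f-s_re_r|^2=|f^*-s_re_r|^2+|f-f^*|^2-s_r(e_r-e_0,f).$$
Every maximizer therefore satisfies $|f-f^*|^2=O(1/M)$.

*Step 4: the risk ratio.* Let $M\to\infty$. Allocator $r$'s normalized variance tends to $s_r^2$ under full reuse and to $s_r^2/2$ under unique stake. The aggregate ratio tends to
$$\frac14+\frac{(\sum_rs_r)^2}{4\,|\sum_rs_re_r|^2}.\tag{6.7}$$

For the first claim, take $s_r=1$ and $\theta_r=\tau^r$. As $\tau\to0$, the $e_r$ become orthonormal and (6.7) tends to $(n+1)/4$.

For the second, take $s_r=\theta_r=1/(2r-1)$, so that every $\eta_r$ equals $1/p$. By (6.5),
$$\Bigl|\sum_rs_re_r\Bigr|^2=\sum_{r,h}\theta_{\max\{r,h\}}^2=\sum_r(2r-1)\theta_r^2=\Lambda_n .$$
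Then (6.7) equals $(\Lambda_n+1)/4$. $\square$

### 6.3 Majority holders

A majority holder responds to entry by increasing its exposure. If a cap diverts a cautious allocator into its position, this response can be far larger than the entry itself.

**Theorem 6.3 (Dependence on market share).** *Let $0<\delta\le1/8$. If $y_{ij}\le(1-\delta)T_j'$ for all $i,j$, then $\Gamma\le36n\,\delta^{-2/3}$. There is a size-ordered market with two allocators that satisfies this share bound and has $\Gamma\ge\delta^{-2/3}/30$ for unique stake against full reuse.*

*Proof.* Put $K=\delta^{-1/3}\ge2$.

*Step 1: the upper bound.* We keep the notation of Theorem 6.1. At an exceptional position, the allocator $i$ in (6.4) is the majority holder, so $Y_j>T_j'/2$. If $T_j\le KT_j'$, then $X_j\le2KY_j$.

Let $J$ be the set of exceptional positions with $T_j>KT'_j$. For $j\in J$ and each allocator $h$ other than its majority holder, put $a_{hj}=\max\{x_{hj}-y_{hj},0\}$. Set all other $a_{hj}$ to zero.

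Fix $j\in J$ with majority holder $i$. Let $E=T_j-x_{ij}$ and $E'=T_j'-y_{ij}\ge\delta T_j'$. By (6.4), $E\ge E'(T_j/T_j')^2$. Hence $E\ge4E'$ and $E\ge\delta KT_j$, so
$$\sum_ha_{hj}\ge E-E'\ge\tfrac34\delta KX_j .$$
Combining the three kinds of positions,
$$X\le2KY+\sum_iu_i+\frac4{3\delta K}\sum_ha_h.\tag{6.8}$$

If $a_{hj}>0$, then $y_{hj}<T_j'/2$, and so
$$g_j(x_{hj},T_j)\le\frac{R_j}{T_j}<\frac{R_j}{KT_j'}\le\frac2K\,g_j(y_{hj},T_j').$$
Since $2/K\le1$ and $d_j>0$, (6.2) gives $(Vx_h)_j<(2/K)(Vy_h)_j$. Therefore
$$\|a_h\|^2\le\langle a_h,x_h\rangle\le(2/K)\langle a_h,y_h\rangle,$$
and $\|a_h\|\le(2/K)\|y_h\|$. Also $\|u_i\|\le\|y_i\|$ by (6.3). Using $\sum_i\|y_i\|\le\sqrt n\,\|Y\|$ and $\delta K^3=1$ in (6.8),
$$\|X\|\le\bigl(2K+\sqrt n+\tfrac83K\sqrt n\bigr)\|Y\|\le6K\sqrt n\,\|Y\| .$$

*Step 2: the example.* All positions share one slash event, of probability $p\in(0,1)$. Both allocators have capital $K$, and $\eta_1=0$. Put $q=K^{-1}-K^{-3}$, and choose $\eta_2$ so that
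$$\beta:=\eta_2\,p(1-p)=p\,(K^2-Kq-1)/q .$$
Then $\beta\ge pK(K^2-2)\ge pK^3/2$. Position $0$ has $\alpha_0=1$, $b_0=K^{-3}$, and $R_0=pK^3$. There are also $N$ auxiliary positions, each with
$$\alpha=\frac2{NK},\qquad b=K,\qquad R=\frac{9(p+2\beta)}N .$$

Under full reuse, let both allocators place $K$ on every auxiliary position, and let their exposures at position $0$ be $1-K^{-3}$ and $0$. At an auxiliary position the marginal reward is $\alpha(p+2\beta)$, which is at least each allocator's marginal cost. At position $0$ we have $T_0'=1$, and the marginal payoffs are $0$ and $pK^3-p-2\beta<0$. By (3.1), this is the equilibrium. Its largest share is $1-\delta$, and its aggregate claim upon a slash is less than $5$.

Under unique stake, an allocator's auxiliary rewards total at most $9(p+2\beta)/N$, and its auxiliary claims total at most $2/N$. As $N\to\infty$, every limit point of the exposures at position $0$ is therefore an equilibrium of the game on that position alone. The unique such equilibrium is $(K-K^{-1},q)$: it has $T_0=K$, and both marginal payoffs vanish. The aggregate claim upon a slash thus tends to $K-K^{-3}\ge15K/16$.

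Variance is proportional to the square of this claim. Since $(15/16)^2/25>1/30$, we obtain $\Gamma\ge K^2/30$ for large $N$. $\square$

## 7 Implications, Scope, and Limitations

**Pool-level reports can mislead.** In Theorem 6.2, every pool reports lower variance after the move to unique stake, while for large $n$ the system becomes much riskier. In a market without majority holders, inequality (6.1) gives a test that can be run before the change. It needs only the full-reuse portfolios and their covariance, and no forecast of how allocators will respond.

**Weights need more than slash data.** Theorem 4.5 allows the protocol to know the entire slash distribution. Any weighting rule with a better worst-case guarantee across cap levels must use further information, such as rewards or observed portfolios. This supports the approach of Glasserman and Kang (2014).

**The overlap of dependencies matters.** For identical allocators and a common slash probability, nested Gaussian clusters make every cap safe. In the introductory example, the clusters $\{1,3\}$ and $\{2,3\}$ overlap without being nested. ZCM's operator, client, and cloud groups also overlap, although overlap alone does not imply that (5.1) fails.

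**Scope.** The lower bounds are worst-case constructions. They use widely separated parameter scales and, apart from Proposition 4.4, many positions. They do not show that large increases are typical, and they are consistent with ZCM's experiments. The upper bounds concern the variance of gross claims and do not cover tail measures or losses after recovery. Two questions remain open here. For size-ordered markets without majority holders, we place the coefficient of $\ln n$ only between $1/8$ and $1/6$. For heterogeneous allocators, we do not bound the ratio between two caps that both bind.

## 8 Conclusion

A reuse cap changes which positions allocators hold as well as how much they hold. With nonnegatively correlated slashing, this reallocation can raise variance by at most one third when allocators are identical, and weights based on the slash distribution cannot improve that guarantee. When allocators differ, a cap can also remove the diversification between them. Relative to full reuse and without majority holders, the worst-case ratio is logarithmic in the number of pools for size-ordered markets and asymptotic to $n/4$ in general.

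## References

Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Bar-Zur, R., and Eyal, I. (2025). Elastic restaking networks. arXiv:2503.00170.

Ben-Tal, A., and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* 139.

Dixit, A. (1987). Strategic behavior in contests. *American Economic Review* 77(5).

Durvasula, N., and Roughgarden, T. (2025). Robust restaking networks. *Innovations in Theoretical Computer Science*.

Frazzini, A., and Pedersen, L. H. (2014). Betting against beta. *Journal of Financial Economics* 111(1).

Glasserman, P., and Kang, W. (2014). Design of risk weights. Office of Financial Research Working Paper 14-06.

Harks, T., and von Falkenhausen, P. (2013). Robust quantitative comparative statics for a multimarket paradox. arXiv:1307.5617.

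Kim, D., and Santomero, A. M. (1988). Risk in banking and capital regulation. *Journal of Finance* 43(5).

Koehn, M., and Santomero, A. M. (1980). Regulation of bank capital and portfolio risk. *Journal of Finance* 35(5).

Marshall, A. W., and Olkin, I. (1967). A multivariate exponential distribution. *Journal of the American Statistical Association* 62.

Martínez, S., Michon, G., and San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications* 15(1).

Pang, J.-S., and Chandrasekaran, R. (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Mathematical Programming Study* 25.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Roughgarden, T., and Tardos, É. (2002). How bad is selfish routing? *Journal of the ACM* 49(2).

Varsanyi, Z. (2009). When risk weights increase the risk: some concerns for capital regulation. MPRA Paper 13594.

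Zhang, Z., Cho, J., and Marmolejo-Cossío, F. (2026). Collateral architecture and correlated slashing in liquid restaking. arXiv:2611.31700.

Zhou, C. (2010). Why the micro-prudential regulation fails? The impact on systemic risk by imposing a capital requirement. De Nederlandsche Bank Working Paper 256.
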